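# Which Mixtures of $g$-Priors Are Power-Expected-Posterior Priors?

Claude

*Autonomous unpublished manuscript*

**Summary:** Power-expected-posterior (PEP) priors have been preferred to mixtures of $g$-priors because they are *compatible across models*: one distribution $m^*$ for imaginary data generates the prior of every model. The PEP prior with Jeffreys baseline (J-PEP) has since turned out to be a mixture of $g$-priors itself. We ask which other mixtures are compatible, and what compatibility implies. When the imaginary design is the observed one, we give a necessary and sufficient condition. Its main part is that an explicit transform of the hyper-prior on $g$ be the same in all models. We find that (1) the Zellner–Siow, hyper-$g$, hyper-$g/n$, robust and intrinsic priors are not compatible, for any imaginary design, power or $m^*$; (2) with three or more covariates, the only compatible family with a common hyper-prior is Zellner's fixed $g$-prior, while J-PEP is the only one whose $m^*$ does not depend on the design; (3) all compatible families obey finite-sample Bayes-factor bounds that do not involve $m^*$; and (4) a compatible family exhibits the conditional Lindley paradox if and only if the larger model is the full one and its hyper-prior has a slowly varying tail. Compatibility thus removes, with a single $g$, a paradox that has been attributed to the use of a single $g$.

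*Keywords:* Bayes factors; Conditional Lindley paradox; Consistency; Expected-posterior priors; Gaussian linear models; Mixtures of $g$-priors; Prior compatibility; Williamson transform

*Note:* Abbreviations are collected after the Discussion.

## 1 Introduction

Two constructions supply many of the default priors used for variable selection in Gaussian regression. One places a hyper-prior on the scale of Zellner's (1986) $g$-prior (Zellner and Siow, 1980; Liang et al., 2008; Bayarri et al., 2012). The other averages posterior distributions over imaginary data, and gives the expected-posterior prior (EPP) of Pérez and Berger (2002) and the PEP prior of Fouskakis, Ntzoufras and Draper (2015). The latter authors motivate their work by the compatibility of EPPs across models, and remark without proof that mixtures of $g$-priors do not have this property.

The two classes overlap, however. Womack, León-Novelo and Casella (2014) wrote the intrinsic prior as a mixture of $g$-priors, and Fouskakis and Ntzoufras (2022) did the same for J-PEP. These papers, which are the closest to ours, start from the predictive distribution of a reference model and compute the prior. We study the inverse problem: *given a hyper-prior for each model, does any single distribution of imaginary data generate them all?* To our knowledge this has not been considered. Consonni and Veronese (2008) study other notions of compatibility (marginalization, conditioning and projection), starting from a fixed $g$-prior on the full model.

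The answer bears on the conditional Lindley paradox (CLP) of Som, Hans and MacEachern (2014, 2016). Under the usual mixtures, when a coefficient shared by two nested models grows, the Bayes factor for the larger model tends to zero, however strong the evidence for its extra covariates. Their remedy uses several scale parameters, as does that of Porwal and Rodríguez (2024), who state that no choice of prior on a single $g$ can solve the problem. We show that, apart from one extreme case, every compatible choice solves it.

Two points about scope should be made first.

- Compatibility always refers to the PEP construction with the independence Jeffreys baseline. The measure $m^*$ is arbitrary, and no invariance or symmetry is assumed of it.
- The impossibility results of Section 2.2 hold for every imaginary design. From Section 2.3 onward the imaginary design is the observed one, as Fouskakis et al. (2015) recommend.

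Two sub-sections now fix notation. Section 2 characterizes the compatible families, and Section 3 bounds their Bayes factors. Section 4 treats consistency and the CLP, Section 5 works out an example, and Section 6 is a discussion.

### 1.1 Mixtures of $g$-priors

Let $X$ be an $n\times p$ matrix of rank $p$ with centered columns, where $n\ge p+2$. Model $M_\ell$ uses $k=k_\ell$ of the columns and states that $y\sim N_n(\alpha 1_n+X_\ell\beta_\ell,\sigma^2I_n)$. All $2^p$ models are considered; $M_0$ is the constant model and $M_F$ the full one. A *family of mixtures* has $\pi_0(\alpha,\sigma)=\sigma^{-1}$ and

$$\pi_\ell(\alpha,\beta_\ell,\sigma)=\frac1\sigma\int f_{N_k}\big[\beta_\ell;\,0,\;g\sigma^2(X_\ell^TX_\ell)^{-1}\big]\,H_\ell(dg),\tag{1}$$

where $H_\ell$ is a probability distribution on $(0,\infty)$. We write $g_\ell\sim H_\ell$ and put

$$\nu=\frac{n-1}2,\qquad a_k=\nu-\frac k2,\qquad \rho_\ell=\frac{RSS_\ell}{RSS_0},$$

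where $RSS_\ell>0$ is the residual sum of squares. The Bayes factor against $M_0$ is (Liang et al., 2008)

$$BF_{\ell0}=E\big[(1+g_\ell)^{a_k}(1+\rho_\ell\, g_\ell)^{-\nu}\big].\tag{2}$$

### 1.2 PEP priors and compatibility

Let $\delta>0$, and let $X^*$ be an imaginary design with $n^*\ge p+2$ rows such that $[1_{n^*},X^*]$ has full column rank. Denote by $\pi^N_\ell(\cdot\mid y^*,\delta)$ the posterior under the baseline prior $\sigma^{-1}$ and the power likelihood $y^*\sim N_{n^*}(\alpha1_{n^*}+X_\ell^*\beta_\ell,\delta\sigma^2I_{n^*})$. For a measure $m^*$ on $\{y^*:RSS_F^*>0\}$, where all these posteriors exist, the PEP priors are

$$\pi_\ell^{PEP}(\cdot)=\int\pi_\ell^N(\cdot\mid y^*,\delta)\,m^*(dy^*).\tag{3}$$

The EPP has $\delta=1$. J-PEP takes for $m^*$ the prior predictive of $M_0$, with the recommended values $X^*=X$ and $\delta=n$.

We call the family (1) **compatible** for $(X^*,\delta)$ if one $m^*$ gives $\pi_\ell^{PEP}=\pi_\ell$ for all $\ell$. Since (1) is flat in $\alpha$, we may assume that $X^*$ also has centered columns.

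Throughout, $G_a$ is a Gamma variable with shape $a$ and unit scale, $C_{a,b}$ is a Beta$(a,b)$ variable (with $C_{a,0}=1$), and $Z$ is standard Normal. Each is independent of the other variables in the same expression. We write $=_d$ for equality in law, and use the classical identity $G_bC_{a,b-a}=_dG_a$.

## 2 Compatible mixtures of $g$-priors

### 2.1 Prior setup

Let $P_\ell$ project onto the column space $\mathcal V_\ell$ of $X_\ell^*$, and put

$$s=\sqrt{RSS_0^*},\qquad v=\frac{P_Fy^*}s,\qquad T_\ell=\frac{P_\ell v}{\sqrt{1-|P_\ell v|^2}},\qquad \eta_\ell=\frac{X_\ell^*\beta_\ell}{\sigma\sqrt\delta}.$$

The vector $v$ lies in the open unit ball of $\mathcal V_F$. All the posteriors in (3) depend on $y^*$ only through $(\bar y^*,s,v)$; Fouskakis (2019) uses the same reduction by sufficiency. Let $\bar m$ be the image of $m^*$ under this statistic. Consider the condition

$$\bar m=d\bar y^*\;s^{-1}ds\;\mu(dv),\qquad\mu\text{ a probability measure}.\tag{4}$$

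Every $\mu$ on the open ball arises from some $m^*$, because $n^*\ge p+2$.

**Lemma 1:** *(a) Under (4), the PEP prior of $(\alpha,\sigma,\eta_\ell)$ is $d\alpha\,\sigma^{-1}d\sigma$ times the law of $\xi_\ell+Z$ on $\mathcal V_\ell$, where*

$$\xi_\ell=\sqrt{2G_{(n^*-1-k)/2}}\;T_\ell,\qquad v\sim\mu .$$

*(b) If $\pi_F^{PEP}$ has the form (1), then (4) holds.*

*Proof.* (a) With $G=G_{(n^*-1-k)/2}$, a posterior draw is

$$\sigma=s\sqrt{\frac{1-|P_\ell v|^2}{2\delta G}},\qquad \alpha=\bar y^*+\sigma\sqrt{\delta/n^*}\,Z_0,\qquad\eta_\ell=\sqrt{2G}\,T_\ell+Z .$$

For fixed $(v,G,Z_0,Z)$, the map $(\bar y^*,s)\mapsto(\alpha,\sigma)$ carries $d\bar y^*\,ds/s$ to $d\alpha\,d\sigma/\sigma$.

(b) We first show that $\pi_F^{PEP}$ determines $\bar m$. The baseline marginal likelihood $m_F^N$ is a positive continuous function of $(\bar y^*,s,v)$. Up to a known positive factor, the density of $\pi_F^{PEP}$ is the Laplace transform of $\bar m/m_F^N$ in the coordinates $(\bar y^*,X^{*T}y^*,|y^*|^2)$, evaluated at the natural parameter. That parameter ranges over an open half-space. The transform is finite almost everywhere there, and hence everywhere by convexity. So $\bar m$ is finite on compact sets, and it is unique by the uniqueness theorem for Laplace transforms.

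The posterior is equivariant under $y^*\mapsto c_01_{n^*}+c_1y^*$ for $c_1>0$. The corresponding map on the parameters sends (1) to $\pi_F/c_1$. By uniqueness, $(\bar y^*,s,v)\mapsto(c_0+c_1\bar y^*,c_1s,v)$ sends $\bar m$ to $\bar m/c_1$. For each relatively compact Borel subset $A$ of the open ball, the measure $\bar m(\cdot\times A)$ is therefore a multiple $\mu(A)$ of $d\bar y^*\,ds/s$. The calculation in (a) then shows that $\mu$ has total mass one. ∎

For $Y\ge0$ and $a,w>0$, the transform of Williamson (1956) is

$$\mathcal W_a[Y](w)=E\big[(1-w/Y)^{a-1};\,Y>w\big].$$

The following facts are classical, and we include short proofs.

**Lemma 2:** *(a) For random vectors, $\sqrt{G_a}\,T=_d\sqrt{G_a}\,T'$ implies $T=_dT'$.*

*(b) $\mathcal W_a[YC_{a,b-a}]=\mathcal W_b[Y]$ for $a\le b$.*

*(c) $G_bY=_dG_aY'$ if and only if $\mathcal W_a[Y]=\mathcal W_b[Y']$ almost everywhere. In particular $\mathcal W_a[Y]$ determines the law of $Y$.*

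*Proof.* (a) The quantities $E[|T|^{2it}\phi(T/|T|);T\ne0]$, for real $t$ and bounded $\phi$, determine the law of $T$. Replacing $T$ by $\sqrt{G_a}\,T$ multiplies them by $\Gamma(a+it)/\Gamma(a)\ne0$.

(b) For $a<b$, use $\int_x^1(t-x)^{a-1}(1-t)^{b-a-1}dt=\mathrm B(a,b-a)(1-x)^{b-1}$.

(c) We prove the last assertion first. If $a\ge1$, then $\mathcal W_a[Y]$ is the survival function of $YC_{1,a-1}$, by (b). It thus determines the law of $YC_{1,a-1}G_a=_dYG_1$, and (a) applies. If $a<1$, Tonelli's theorem and a Beta integral in $1/x$ give

$$\int_w^\infty\mathcal W_a[Y](x)\,(x/w-1)^{-a}\,\frac{dx}x=\mathrm B(a,1-a)\,P(Y>w).$$

For the equivalence we may assume $a\le b$. By (a), $G_bY=_dG_aY'$ if and only if $Y=_dY'C_{a,b-a}$. Now apply $\mathcal W_a$ and (b). ∎

### 2.2 Necessary conditions under an arbitrary imaginary design

**Theorem 1:** *Suppose that the family (1) is compatible for some $(X^*,\delta)$.*

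*(a) Each $g_\ell$ is almost surely bounded below by a positive constant.*

*(b) Let $1\le k_\ell<p$ and $q=(p-k_\ell)/2$. Then $Eg_\ell^{\,t}<\infty$ for $0<t<q$, and for every $t>0$*

$$Eg_\ell^{\,t+q}<\infty\iff Eg_F^{\,t}<\infty .$$

*Proof.* (a) Under (1), $\eta_\ell\mid g\sim N(0,g\Sigma_\ell)$, where $\Sigma_\ell=\delta^{-1}X^*_\ell(X_\ell^TX_\ell)^{-1}X_\ell^{*T}$ is positive definite on $\mathcal V_\ell$. By Lemma 1, the characteristic function of $\xi_\ell$ is $E\exp\{-u^T(g_\ell\Sigma_\ell-I)u/2\}$. This must stay bounded as $u\to\infty$ along each eigenvector of $\Sigma_\ell$. Hence $g_\ell\Sigma_\ell\succeq I$ on $\mathcal V_\ell$ almost surely. This proves (a), and shows that

$$\xi_\ell\sim\int N(0,\,g\Sigma_\ell-I)\,H_\ell(dg).\tag{5}$$

(b) For $x\in\mathcal V_F$ let $\psi(x)=|P_\ell x|^2/(1+|x-P_\ell x|^2)$. Then $|T_\ell|^2=\psi(T_F)$, and

$$\min(1,c^2)\,\psi(x)\le\psi(cx)\le\max(1,c^2)\,\psi(x).$$

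Together with (5), this shows that for $t>0$ the quantities $Eg_\ell^{\,t}$, $E|\xi_\ell|^{2t}$, $E\psi(T_F)^t$ and $E\psi(\xi_F)^t$ are finite or infinite together.

If $x\sim N(0,gI)$, then $E\psi(x)^t=g^t\,E(\chi_k^2)^t\,E(1+g\chi^2_{2q})^{-t}$. As $g\to\infty$, this is bounded when $t<q$ and has exact order $g^{t-q}$ when $t>q$. The same holds for $x\sim N(0,g\Sigma_F-I)$, whose density lies, for large $g$, between constant multiples of those of $N(0,c_1gI)$ and $N(0,c_2gI)$. Bounded values of $g$ contribute a bounded amount, since $\psi(x)\le|x|^2$. Integrating over $H_F$ gives (b). ∎

Thus the tail index $\sup\{t\ge0:Eg_\ell^{\,t}<\infty\}$ rises by exactly $\frac12$ each time a covariate is removed.

**Corollary 1:** *The Zellner–Siow, hyper-$g$ and hyper-$g/n$ priors are not compatible for any $(X^*,\delta)$. For $p\ge2$, neither are the robust prior of Bayarri et al. (2012) and the intrinsic prior. In a compatible family, either all non-null models are information consistent or none is.*

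*Proof.* The first three hyper-priors charge every neighborhood of $0$. The other two have a finite tail index that does not depend on the model (Fouskakis and Ntzoufras, 2022, Table 2). Information consistency means that $BF_{\ell0}\to\infty$ as $\rho_\ell\to0$. By (2) this is equivalent to $Eg_\ell^{\,a_k}=\infty$, and $a_k=a_p+q$. ∎

The intrinsic prior is of PEP type for each model separately, but with a training-sample size and a power that vary with the model. The corollary shows that no common choice reproduces it.

### 2.3 Characterization when $X^*=X$

From now on $X^*=X$, and $W_\ell=g_\ell/\delta-1$.

**Theorem 2:** *The family (1) is compatible for $(X,\delta)$ if and only if the following conditions hold.*

*(i) $g_\ell\ge\delta$ almost surely, for every non-null model.*

*(ii) For almost every $w>0$, the quantity*

$$\Psi(w)=(1+w)^{-k_\ell/2}\;E\Big[\Big(1-\frac w{W_\ell}\Big)^{(n-k_\ell-3)/2};\;W_\ell>w\Big]\tag{6}$$

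*is the same for all non-null models.*

*(iii) Either $n\ge2p+1$, or $W_F=_dU\,C_{(n-1-p)/2,\,(2p+1-n)/2}$ for some random variable $U\ge0$.*

*Proof.* Now $\Sigma_\ell=I/\delta$ on $\mathcal V_\ell$. By Lemma 1 and (5), compatibility is equivalent to (i) together with the existence of a random $v$ such that

$$\sqrt{2G_{a_k}}\,T_\ell=_d\sqrt{W_\ell}\,Z\quad\text{on }\mathcal V_\ell,\qquad\text{for all }\ell\ne0 .$$

For $\ell=F$ the right side is rotation invariant. By Lemma 2(a) so is $T_F$, and hence so is $v$.

Let $v$ be rotation invariant, and put $R=|v|^2\in[0,1)$. With $Q_k=Z_1^2+\dots+Z_k^2$ independent of $R$, define

$$R_k=R\,Q_k/Q_p,\qquad U_k=R_k/(1-R_k).\tag{7}$$

Each $T_\ell$ is rotation invariant in $\mathcal V_\ell$, and $|T_\ell|^2=_dU_k$. Compatibility is therefore equivalent to (i) and the existence of an $R\in[0,1)$ with

$$G_{a_k}U_k=_dG_{k/2}W_\ell\qquad\text{for all }\ell\neq0.\tag{8}$$

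By Lemma 2(c), the equation for $M_\ell$ says that $\mathcal W_{a_k}[W_\ell]=\mathcal W_{k/2}[U_k]$ almost everywhere. With $r=w/(1+w)$ we have $1-w/U_k=(1+w)(1-r/R_k)$. Since $R_k=_dR\,C_{k/2,(p-k)/2}$, Lemma 2(b) gives

$$(1+w)^{-k/2}\,\mathcal W_{k/2}[U_k](w)=\frac{\mathcal W_{k/2}[R_k](r)}{1+w}=\frac{\mathcal W_{p/2}[R](r)}{1+w},$$

which does not depend on $k$. So (8) holds for all models if and only if it holds for $M_F$ and (ii) is true.

It remains to solve $G_{a_p}U_p=_dG_{p/2}W_F$ for $U_p\ge0$. If $a_p\ge p/2$, that is if $n\ge2p+1$, take $U_p=W_FC_{p/2,\,a_p-p/2}$. Otherwise write $G_{a_p}=_dG_{p/2}C_{a_p,\,p/2-a_p}$ and cancel $G_{p/2}$ by Lemma 2(a). This gives (iii). ∎

By (6) and Lemma 2(c), the hyper-prior of any one non-null model determines all the others, and $H_\ell$ depends on the model only through $k$. We accordingly write $g_k$ and $W_k$.

The class is large. The choice $R=0$ gives $g\equiv\delta$, in agreement with Zellner's (1986) imaginary-sample reading of his prior. For any random $Y>0$, the choice $R=Q_p/(Q_p+2Y)$ gives $W_k=_dG_{a_k}/(Y+G_{(p-k)/2})$, with $G_0=0$. In particular, for $\kappa>p$,

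$$R\sim\mathrm{Beta}\Big(\frac p2,\frac{\kappa-p}2\Big)\quad\text{gives}\quad\frac\delta{g_k}\sim\mathrm{Beta}\Big(\frac{\kappa-k}2,\frac{n-1-k}2\Big).\tag{9}$$

The case $\kappa=n-1$ is J-PEP, and recovers the representation of Fouskakis and Ntzoufras (2022).

### 2.4 The place of Zellner's prior and of J-PEP

Put $\omega(x)=\Gamma(x+\frac12)/\Gamma(x)$. Strict log-convexity of $\Gamma$ and the identity $\omega(x)\omega(x+\frac12)=x$ give

$$\frac{x^2}{x+1/2}<\omega(x)^2<x.\tag{10}$$

**Theorem 3:** *(a) Let $p\ge3$. If a family is compatible for $(X,\delta)$ and all non-null models have the same hyper-prior, then $g\equiv\delta$.*

*(b) Fix $n$, $\delta$ and $p\ge2$. If one measure $m^*$ yields priors of the form (1) for every design $X=X^*$, then these are the J-PEP priors.*

*Proof.* (a) Let $W$ have the common law, and put $L_k=\mathcal W_{a_k}[W]$ and $a=a_3>0$, so that $a_1=a+1$. By (6), $L_3=(1+w)L_1$ and $L_2=(1+w)^{1/2}L_1$ almost everywhere. For $W>w$,

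$$w^{-a}(1-w/W)^a=a\int_w^Wx^{-a-1}(1-x/W)^{a-1}dx .$$

Taking expectations,

$$w^{-a}L_1(w)=a\int_w^\infty x^{-a-1}L_3(x)\,dx=a\int_w^\infty x^{-a-1}(1+x)L_1(x)\,dx .$$

Since $L_1$ is continuous we may differentiate, and obtain $L_1'=-aL_1$. Thus $L_1(w)=\theta e^{-aw}$, where $\theta=P(W>0)$.

Suppose that $\theta>0$. Because $\mathcal W_{a+1}[G_{a+1}/a](w)=e^{-aw}$, Lemma 2(c) shows that $W$, given $W>0$, is distributed as $G_{a+1}/a$. Direct integration then gives

$$L_2(w)=\theta e^{-aw}\,\frac{\omega(a)}{\sqrt a}\;E\big(w+G_{a+1/2}/a\big)^{1/2}.$$

This must equal $\theta e^{-aw}(1+w)^{1/2}$. Letting $w\to\infty$ gives $\omega(a)^2=a$, which contradicts (10).

(b) By Lemma 1, the restriction of $m^*$ to $\{0\le\bar y^*\le1,\ 0\le\log s\le1\}$ is a probability measure under which $v\sim\mu$. Let $u=(y^*-\bar y^*1_n)/s$. By the proof of Theorem 2, the projection of $u$ on every $p$-dimensional subspace of $1_n^\perp$ is rotation invariant. Any two unit vectors of $1_n^\perp$ lie in such a subspace, so all one-dimensional projections of $u$ have the same law. By the Cramér–Wold theorem $u$ is uniform on the unit sphere of $1_n^\perp$. Hence (9) holds with $\kappa=n-1$. ∎

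## 3 Bounds on the Bayes factors

For a compatible family, write (2) as $BF_k(\rho_\ell)$, with $BF_0(1)=1$. The *Occam factor*

$$O_k(\rho)=BF_{k+1}(\rho)/BF_k(\rho)$$

is the Bayes factor for adding a covariate that leaves the fit unchanged. The effect of fit is easy to control. For $\rho'\le\rho$, the ratio $(1+\rho g)/(1+\rho'g)$ is non-decreasing in $g$, and $g\ge\delta$. Hence, for $k\ge1$,

$$\Big(\frac{1+\delta\rho}{1+\delta\rho'}\Big)^{\nu}\le\frac{BF_k(\rho')}{BF_k(\rho)}\le\Big(\frac\rho{\rho'}\Big)^{\nu}.\tag{11}$$

With unrelated hyper-priors the Occam factor can be arbitrarily large or small. Compatibility confines it to a range that depends on neither $m^*$ nor the data.

**Theorem 4:** *For every family compatible for $(X,\delta)$, every $0\le k<p$ and every $\rho\in(0,1]$ (with $\rho=1$ if $k=0$),*

$$\frac{p-k-1}{15\,(1+\delta)(n-k-2)}\;\le\;O_k(\rho)^2\;\le\;\frac1\delta\max\Big\{1,\frac{k+1}{n-k-1}\Big\}.$$

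*Proof.* **Step 1: a representation.** Put $a=a_k\ge1$, $b=a-\frac12$, $\epsilon=\delta/(1+\delta)$ and $z=(1-\rho)/(1+\delta\rho)\in[0,1)$. We have

$$1+g=(1+\delta)(1+\epsilon W),\qquad1+\rho g=(1+\delta\rho)(1+\epsilon W-z\epsilon W).$$

The binomial series gives $BF_k(\rho)=(1+\delta)^{a_k}(1+\delta\rho)^{-\nu}D_k$, where

$$D_k=\sum_{m\ge0}\frac{(\nu)_mz^m}{m!}\,E\frac{(\epsilon W_k)^m}{(1+\epsilon W_k)^{m+k/2}}$$

and $(x)_m$ is the rising factorial. Thus $O_k=(1+\delta)^{-1/2}D_{k+1}/D_k$. Define

$$\Phi_k(\lambda)=e^{-\lambda}\sum_{m\ge0}\frac{(\nu)_m}{(k/2)_m}\frac{(z\lambda)^m}{m!}.$$

Since $E[(xG_c)^me^{-xG_c}]=(c)_mx^m(1+x)^{-m-c}$, we have $D_k=E\Phi_k(\epsilon W_kG_{k/2})$. By (8),

$$D_k=E\Phi_k(\epsilon U_kG_{a_k})=\sum_{m\ge0}\frac{(\nu)_m(z\epsilon)^m}{m!}\,EJ_{k,m},\qquad J_{k,m}=\frac{(a_k)_m}{(k/2)_m}\frac{U_k^m}{(1+\epsilon U_k)^{m+a_k}}.\tag{12}$$

For $k=0$ we have $z=0$, and we set $\Phi_0(\lambda)=e^{-\lambda}$, $Q_0=U_0=0$ and $D_0=1$.

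We couple $U_k$ and $U_{k+1}$ through (7). Then $R_k=CR_{k+1}$, where $C=Q_k/Q_{k+1}$ is independent of $R_{k+1}$. For $k\ge1$, $C\sim\mathrm{Beta}(\frac k2,\frac12)$.

**Step 2: the lower bound.** We may assume that $h=(p-k-1)/2\ge\frac12$, and then $b\ge h+\frac12\geq1$. The moments of $C$ give $\Phi_{k+1}(\lambda)=E[e^{-(1-C)\lambda}\Phi_k(C\lambda)]$. With $V=(1-R_{k+1})/(1-R_k)$, we have $CU_{k+1}=U_k/V$ and $(1-C)U_{k+1}=1/V-1$. Using $\epsilon\le1$, and then rescaling the Gamma variable,

$$D_{k+1}\ge E\big[e^{-(1/V-1)G_b}\,\Phi_k(\epsilon U_kG_b/V)\big]=E\big[V^b\,\Phi_k(\epsilon U_kG_b)\big].$$

Now

$$V=\frac{(1-R)Q_p+R(Q_p-Q_{k+1})}{(1-R)Q_p+R(Q_p-Q_k)}\ge\frac{Q_p-Q_{k+1}}{Q_p-Q_k}.$$

The last ratio is Beta$(h,\frac12)$ and is independent of $U_k$. Hence

$$D_{k+1}\ge\frac{\omega(h)}{\omega(h+b)}\,E\Phi_k(\epsilon U_kG_b).\tag{13}$$

We next replace $G_b$ by $G_a$. For $k\ge1$, let $e_1$ be a unit vector in $\mathbb R^k$. The Poisson-mixture form of the non-central $\chi^2_k$ law, with $\nu=a+k/2$, gives

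$$\varphi(\lambda):=\lambda^{-a}\Phi_k(\lambda)=\frac{\Gamma(k/2)}{2^a\Gamma(\nu)}\;e^{-(1-z)\lambda}\;E\big|\sqrt{2z}\,e_1+\lambda^{-1/2}Z\big|^{2a}.$$

The function $t\mapsto E|\sqrt{2z}\,e_1+tZ|^{2a}$ is even and convex, so $\varphi$ is non-increasing. Since $G_{a+b}$ is stochastically smaller than $G_{2a}$, for $x>0$

$$E\Phi_k(xG_b)=\frac{\Gamma(a+b)}{\Gamma(b)}x^aE\varphi(xG_{a+b})\ge\frac{\Gamma(a+b)}{\Gamma(b)}x^aE\varphi(xG_{2a})=\frac{\omega(b)}{\omega(a+b)}E\Phi_k(xG_a).$$

As $\omega$ is increasing, the inequality between the outer terms also holds at $x=0$, which covers $k=0$. Combining this with (13) and (10),

$$\Big(\frac{D_{k+1}}{D_k}\Big)^2\ge\frac{\omega(h)^2\,\omega(b)^2}{\omega(h+b)^2\,\omega(a+b)^2}\ge\frac{(h/2)(2b/3)}{(2b)(5b/2)}=\frac{p-k-1}{15(n-k-2)} .$$

**Step 3: the upper bound.** For $k=0$, $O_0=E(1+g_1)^{-1/2}\le\delta^{-1/2}$. For $k\ge1$ we compare the series (12) term by term, conditionally on $U_{k+1}=u$. Then $U_k=Cu/\{1+(1-C)u\}$.

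Put $\gamma=(1-\epsilon)u/(1+\epsilon u)$, so that $1+\gamma=(1+u)/(1+\epsilon u)\le1/\epsilon$. Absorbing $C^m$ into the Beta density gives $E(J_{k,m}\mid U_{k+1}=u)=\Lambda\,J_{k+1,m}$, where

$$\Lambda=\frac{(a)_m}{(b)_m}\,(1+\epsilon u)^{-1/2}\;E\frac{(1+uS)^a}{(1+\gamma S)^{m+a}},\qquad S\sim\mathrm{Beta}\big(\tfrac12,\tfrac k2+m\big).$$

Let $S'=(1+\gamma)S/(1+\gamma S)$. Then $(1+uS)/(1+\gamma S)=1+\epsilon uS'$. A change of variable shows that, for $\phi\ge0$,

$$E\big[\phi(S')(1+\gamma S)^{-m-(k+1)/2}\big]=(1+\gamma)^{-1/2}E\phi(S).$$

The expectation in $\Lambda$ equals $E[(1+\epsilon uS')^a(1+\gamma S)^{-m}]$, and is therefore at least $\sqrt\epsilon\,E(1+\epsilon uS)^a$. By the inequalities of Jensen and Bernoulli,

$$E(1+\epsilon uS)^a\ge\Big(1+\frac{\epsilon u}{k+1+2m}\Big)^a\ge\Big(1+\frac{2a\,\epsilon u}{k+1+2m}\Big)^{1/2}.$$

Also $(a)_m/(b)_m\ge(1+m/a)^{1/2}$, because $x^2/(x-\frac12)^2\ge(x+1)/x$ for $x\ge1$. Hence

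$$\Lambda^2\ge\epsilon\Big(1+\frac ma\Big)\min\Big\{1,\frac{2a}{k+1+2m}\Big\}\ge\epsilon\min\Big\{1,\frac{2a+2m}{k+1+2m}\Big\}\ge\epsilon\min\Big\{1,\frac{2a}{k+1}\Big\}.$$

This bound is free of $m$ and $u$, so it also holds for $(D_k/D_{k+1})^2$. Finally, $(1+\delta)\epsilon=\delta$ and $2a=n-k-1$. ∎

For $\delta=n\ge2p$, every covariate added short of the full model therefore carries a penalty

$$\log n\;\le\;-2\log O_k\;\le\;2\log n+\log15 .$$

The BIC penalty $\log n$, obtained asymptotically for J-PEP by Fouskakis et al. (2015), is thus a finite-sample floor for the whole class. Zellner's prior has $O_k^2=1/(1+\delta)$ and nearly attains this floor. Section 5 shows that the lower bound in Theorem 4 has the right order.

## 4 Limiting behavior of the Bayes factors

### 4.1 Consistency

Fouskakis et al. (2015) and Fouskakis and Ntzoufras (2016) establish consistency when $m^*$ is the predictive distribution of the reference model. Theorem 4 gives it uniformly over the compatible class.

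**Corollary 2:** *Let $p$ be fixed and $\delta=n$, and let $X^TX/n$ tend to a positive definite matrix. Suppose that the data come from $M_T\ne M_F$, with fixed parameters and all coefficients of $M_T$ non-zero. Then, for $\ell\ne T$, the supremum of $BF_{\ell T}$ over all compatible families tends to $0$ in probability.*

*Proof.* If $M_\ell\supset M_T$, Theorem 4 and (11) give $BF_{\ell T}\le n^{-1/2}(RSS_T/RSS_\ell)^\nu$ for $n\ge2p$. The last factor is $O_P(1)$.

Otherwise $k_\ell<p$ and $1\le k_T<p$. In probability, $RSS_T/n\to\sigma^2$, $RSS_\ell/n$ tends to a larger limit, and $RSS_0/n$ is bounded. Theorem 4 gives $BF_{k_\ell}(\rho_\ell)/BF_{k_T}(\rho_\ell)=O(n^p)$, uniformly over the class. By (11), with probability tending to one,

$$BF_{\ell T}\le O(n^p)\Big(\frac{RSS_T+RSS_0/n}{RSS_\ell+RSS_0/n}\Big)^\nu,$$

which tends to $0$ exponentially fast. ∎

The full model must be excluded, since $m^*$ can make $g_p$ arbitrarily large.

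### 4.2 The conditional Lindley paradox

Let $M_\ell\subset M_j$ with $1\le k_\ell<k_j$. Following Som et al. (2016), add $X_\ell\beta$ to a fixed data vector and let $|\beta|\to\infty$. Then $RSS_\ell$ and $RSS_j$ stay fixed, while $RSS_0\to\infty$. The CLP occurs if $BF_{j\ell}\to0$.

A positive function $L$ is *slowly varying* if $L(ct)/L(t)\to1$ as $t\to\infty$, for all $c>0$. For monotone $L$ it suffices to check $c=2$. If $L$ is slowly varying and bounded, and $a>0$, Karamata's theorem gives $\int_0^tax^{a-1}L(x)\,dx\sim t^aL(t)\to\infty$ (Bingham, Goldie and Teugels, 1987, Section 1.5).

**Theorem 5:** *Consider a family compatible for $(X,\delta)$. If $M_j\ne M_F$, then $BF_{j\ell}$ is bounded below by a positive constant that depends only on $n$, $p$ and $\delta$. If $M_j=M_F$, the CLP occurs if and only if $P(g_F>t)$ is slowly varying.*

*Proof.* The first assertion follows from Theorem 4 and (11). For the second, let $k=k_\ell$. By (11), we must decide when $BF_p(1/t)/BF_k(1/t)\to0$ as $t\to\infty$. Below, $\asymp$ denotes two-sided bounds with constants free of $t\ge1$. For $1\le i\le p$,

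$$BF_i(1/t)\asymp E\big[(1+W_i)^{a_i}(1+W_i/t)^{-\nu}\big].\tag{14}$$

Put $A_i(t)=E[1+\min(W_i,t)^{a_i}]$. For fixed $a>0$ we have $\int_0^{\min(W,t)}w^{a-1}(1-w/W)^{a-1}dw\asymp\min(W,t)^a$, uniformly in $W$. Thus (6) gives

$$A_i(t)\asymp1+\int_0^tw^{a_i-1}(1+w)^{i/2}\,\Psi(w)\,dw\asymp1+\int_1^tw^{\nu-1}\Psi(w)\,dw .$$

The right side does not involve $i$, so $A_k\asymp A_p$.

We claim that $BF_k(1/t)\asymp A_k(t)$. The integrand in (14) is at most $\min(1+W_k,t)^{a_k}$, which gives the upper bound. For $K\ge1$, with constants $c,c'$ free of $K$ and $t$,

$$t^{a_k}P(W_k>Kt)\le K^{-a_k}A_k(Kt)\le cK^{-a_k}A_p(Kt)\le cK^{a_p-a_k}A_p(t)\le c'K^{a_p-a_k}A_k(t).$$

As $a_p<a_k$, for a large fixed $K$ the event $\{W_k\le Kt\}$ accounts for at least half of $A_k(t)$. On that event the integrand in (14) is at least $(1+K)^{-\nu}(1+W_k)^{a_k}$. This proves the claim.

The CLP is therefore equivalent to $BF_p(1/t)=o\{A_p(t)\}$. Write $W=W_p$, $a=a_p$ and $L(t)=P(W>t)$. Slow variation of $L$ is equivalent to that of $P(g_F>t)$.

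Suppose that the CLP occurs. By (14), $E[(1+W)^a;W\le2t]=o\{A_p(t)\}$. Since

$$A_p(t)\le2E[(1+W)^a;W\le t]+2t^aL(t),$$

we have $1\le A_p(t)\le3t^aL(t)$ for large $t$. Then $t^a\{L(t)-L(2t)\}\le E[(1+W)^a;W\le2t]=o\{t^aL(t)\}$, so $L$ is slowly varying.

Conversely, let $L$ be slowly varying. Karamata's theorem gives $E\min(W,t)^a\sim t^aL(t)\to\infty$. Hence $E[(1+W)^a;W\le Kt]=o\{t^aL(t)\}$ for each fixed $K\geq1$. On $\{W>Kt\}$ the integrand in (14) is at most $2^aK^{-p/2}t^a$. Letting $t\to\infty$ and then $K\to\infty$ gives $BF_p(1/t)=o\{t^aL(t)\}$, and $t^aL(t)\le A_p(t)$. ∎

A slowly varying tail has no finite moment of positive order. So if $Eg_F^{\,t}<\infty$ for some $t>0$, no pair of nested models exhibits the paradox. No orthogonality of the design is needed.

## 5 An example

A positive limit does not by itself mean that the Bayes factor still responds to the data. For Zellner's prior the limit is the constant $(1+\delta)^{-(k_j-k_\ell)/2}$. The family (9), with $p<\kappa<n-1$, does respond.

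Put $\tau_k=(\kappa-k)/2$. The density of $g_k$ is $\delta^{\tau_k}g^{-\tau_k-1}(1-\delta/g)^{a_k-1}/\mathrm B(\tau_k,a_k)$ on $g>\delta$. The difference $a_k-\tau_k=\nu-\kappa/2$ is positive and free of $k$. Substituting $x=\rho g$ in (2), we obtain as $\rho\to0$

$$BF_k(\rho)\sim\frac{\delta^{\tau_k}}{\mathrm B(\tau_k,a_k)}\;\rho^{-(\nu-\kappa/2)}\int_0^\infty x^{\nu-\kappa/2-1}(1+x)^{-\nu}dx .$$

In the limit of Section 4.2, therefore,

$$BF_{j\ell}\;\longrightarrow\;\delta^{-(k_j-k_\ell)/2}\;\frac{\mathrm B(\tau_{k_\ell},a_{k_\ell})}{\mathrm B(\tau_{k_j},a_{k_j})}\;\Big(\frac{RSS_\ell}{RSS_j}\Big)^{(n-1-\kappa)/2}.\tag{15}$$

These priors use a single $g$, and are compatible and information consistent. Their limiting Bayes factor grows without bound with the evidence for the added covariates. It depends on the data in the same way as O'Hagan's (1995) fractional Bayes factor with fraction $(\kappa+1)/n$.

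For $1\le k\le p-2$, formulas (15) and (10) also give

$$\lim_{\rho\to0}O_k(\rho)^2=\frac{\omega(\tau_{k+1})^2\,\omega(a_{k+1})^2}{\delta\,(\tau_{k+1}+a_{k+1})^2}\le\frac{\kappa-k-1}{\delta\,(n-k-2)} .$$

Letting $\kappa\downarrow p$ shows that the lower bound of Theorem 4 cannot be improved by more than the factor $15(1+\delta)/\delta$.

## 6 Discussion

For mixtures of $g$-priors, compatibility across models can be checked through the identity (6), and it has quantitative consequences. Our conclusions are as follows.

- The remark of Fouskakis et al. (2015) is correct for the standard mixtures listed in Corollary 1. With $X^*=X$ and $p\ge3$, it is correct for every non-degenerate hyper-prior shared by all models. There is nevertheless an infinite-dimensional class of compatible mixtures.
- Within that class, the cost of a covariate is bounded independently of $m^*$ and of the data, except at the last step to the full model. The CLP is excluded outside the slowly varying case, because the tail index of $g$ moves by $\frac12$ per covariate and offsets the factor $g^{-1/2}$ that produces the paradox.
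- Compatibility has a price. By Theorem 1, Cauchy-like tails are possible only for models with at least $p-1$ covariates. By the proof of Theorem 5, $BF_{\ell0}=O(\rho_\ell^{-(n-p-1)/2})$ as $\rho_\ell\to0$, even for small models, against the order $\rho_\ell^{-(n-k-2)/2}$ of the robust prior.

A single $g$ still shrinks all coefficients equally, so these results do not replace block priors for estimation. We have not determined whether imaginary designs with $X^{*T}X^*$ not proportional to $X^TX$ yield further compatible families, or whether Theorem 3(a) holds for $p=2$.

## Abbreviations used in the paper

BIC = Bayesian information criterion; CLP = conditional Lindley paradox; EPP = expected-posterior prior; PEP = power-expected-posterior; J-PEP = the PEP prior with Jeffreys baseline and imaginary data from the constant model.

## References

Bayarri, M. J., Berger, J. O., Forte, A. and García-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. *Annals of Statistics* 40, 1550–1577.

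Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Consonni, G. and Veronese, P. (2008). Compatibility of prior specifications across linear models. *Statistical Science* 23, 332–353.

Fouskakis, D. (2019). Priors via imaginary training samples of sufficient statistics for objective Bayesian hypothesis testing. *Metron* 77, 179–199.

Fouskakis, D. and Ntzoufras, I. (2016). Limiting behavior of the Jeffreys power-expected-posterior Bayes factor in Gaussian linear models. *Brazilian Journal of Probability and Statistics* 30, 299–320.

Fouskakis, D. and Ntzoufras, I. (2022). Power-expected-posterior priors as mixtures of $g$-priors in normal linear models. *Bayesian Analysis* 17, 1073–1099.

Fouskakis, D., Ntzoufras, I. and Draper, D. (2015). Power-expected-posterior priors for variable selection in Gaussian linear models. *Bayesian Analysis* 10, 75–107.

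Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *Journal of the American Statistical Association* 103, 410–423.

O'Hagan, A. (1995). Fractional Bayes factors for model comparison. *Journal of the Royal Statistical Society B* 57, 99–138.

Pérez, J. M. and Berger, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* 89, 491–511.

Porwal, A. and Rodríguez, A. (2024). Dirichlet process mixtures of block $g$ priors for model selection and prediction in linear models. arXiv:2411.00471.

Som, A., Hans, C. M. and MacEachern, S. N. (2014). Block hyper-$g$ priors in Bayesian regression. arXiv:1406.6419.

Som, A., Hans, C. M. and MacEachern, S. N. (2016). A conditional Lindley paradox in Bayesian linear models. *Biometrika* 103, 993–999.

Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal* 23, 189–207.

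Womack, A. J., León-Novelo, L. and Casella, G. (2014). Inference from intrinsic Bayes' procedures under model selection and uncertainty. *Journal of the American Statistical Association* 109, 1040–1053.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, 233–243. North-Holland.

Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In *Bayesian Statistics*, 585–603. Valencia University Press.
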